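# Marginalizing Sum-Product-Quotient Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-Product-Quotient Networks (SPQNs) are exponentially more efficient than Sum-Product Networks (SPNs), but the gain was thought to cost the ability to marginalize. We show that it need not. The conditional mixing operators of SPQNs can perform Gaussian elimination. This gives networks of size $O(N^3)$ that compute every marginal of a class of determinantal point processes exactly, even under soft evidence. Some of these distributions require SPNs of size $2^{\Omega(N)}$ even for coarse approximation, which is optimal up to the constant in the exponent. We also prove unconditional lower bounds for SPQNs that marginalize. In particular, the triangle-free distribution on $M$ vertices that first separated the two models has an SPQN of size $O(M^4)$, but needs size $2^{\Theta(M^2)}$ once exact marginalization under soft evidence is required.

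## 1 Introduction

Sum-Product Networks (Poon and Domingos, 2011) represent a distribution by a circuit of weighted sums and products. If the circuit is *decomposable and complete* (D&C), one evaluation returns any desired marginal. Martens and Medabalimi (2014) proved that D&C is also necessary for a strong form of this property. They further proved that D&C forces exponential size on some distributions whose marginals are easy to compute.

Sharir and Shashua (2018) relaxed D&C by adding quotient nodes, so that every node computes a conditional distribution. Their SPQNs realize a distribution on triangle-free graphs in polynomial size, for which they proved an SPN lower bound of $2^{\Omega(\sqrt N)}$ on $N$ variables. However, an SPQN is only guaranteed to compute the marginals that respect an ordering of its variables. In view of the necessity theorem, they regarded this loss as inherent in relaxing D&C. They proposed, as future work, training an SPQN until its outputs on different subsets of variables agree. This raises the question of whether a network that achieves such agreement keeps any advantage over an SPN.

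In this paper we show that it can keep an advantage of $2^{\Omega(N)}$, even when it has the very property that forces D&C in the absence of quotients. We then show that the advantage disappears in other natural cases, including the triangle-free example. None of the results relies on a complexity assumption.

We recall the model in sec. 2. In sec. 3 we define marginalizing SPQNs and construct them. In sec. 4 we prove the separation and the lower bounds, and in sec. 5 we relate them to earlier work. Complete proofs are in app. A.

## 2 Preliminaries

An SPQN over binary variables $X_1,\dots,X_N$ is a rooted acyclic circuit whose leaves are the indicators $\mathbb I[x_i=b]$. An internal node $v$ is one of the following:

- a sum with positive weights adding to one;
- a product;
- a quotient of a numerator $\mathrm{nu}(v)$ by a denominator $\mathrm{de}(v)$.

We write $\Psi_v$ for the output of $v$ and $\Psi$ for that of the root. The *size* is the number of nodes, leaves included.

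The *scope* of $v$ consists of the indices of the variables below it. Its *effective scope* $\mathrm{eff}(v)$ is $\{i\}$ at a leaf of $X_i$, the union over the children at a sum or product, and $\mathrm{eff}(\mathrm{nu}(v))\setminus\mathrm{eff}(\mathrm{de}(v))$ at a quotient. The rest of the scope is the *conditioning scope* $\mathrm{cond}(v)$. The root has effective scope $[N]$.

**Definition 1** (Sharir and Shashua, 2018). An SPQN is *tractable* if:

1. The children of each sum have the same effective scope.
2. The children of each product have disjoint effective scopes, and can be ordered so that no child's conditioning scope meets the effective scope of a later child.
3. At each quotient $v$, the denominator is strictly positive and is the marginal of the numerator obtained by summing over $\mathrm{eff}(v)$. Its effective and conditioning scopes are contained in those of the numerator.

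Every node of a tractable SPQN computes a normalized conditional distribution (their theorem 1). A tractable SPQN without quotients is a D&C SPN.

Their building block for tractable networks is the *valid Conditional Mixing Operator* (CMO; their def. 7 and proposition 1). We use only three special cases of it, which we call *CMO nodes*:

- **(a)** $w\,\mathbb I[x_i=1]+(1-w)\,\mathbb I[x_i=0]$ with $0<w<1$.
- **(b)** A sum or product of CMO nodes that obeys def. 1.
- **(c)** The quotient $\left(\tfrac12A_+B_++\tfrac12A_-B_-\right)/\left(\tfrac12A_++\tfrac12A_-\right)$. Here $A_\pm$ are CMO nodes with effective scope $\{r\}$, $B_\pm$ are CMO nodes with effective scope $\{k\}$, and $k$ is outside the scopes of $A_\pm$.

Our lower bounds use two known facts. Call a partition of a set into two parts *balanced* if each part contains at least a third of the elements.

**Lemma 1** (Martens and Medabalimi, 2014, theorem 39). *The output of a D&C SPN of size $s$ is a sum of at most $s^2$ terms $g_t(x_{Y_t})\,h_t(x_{Z_t})$, where $g_t,h_t\ge0$ and each $(Y_t,Z_t)$ is a balanced partition of the variables.*

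**Lemma 2** (Marcus et al., 2015). *For every $n=6\cdot2^\ell$ there is a simple 3-regular bipartite graph $G_n$ on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$.*

The spectral gap of $G_n$, i.e. its second smallest Laplacian eigenvalue, is therefore at least $3-2\sqrt2>1/6$. In any graph with $\nu$ vertices and gap at least $1/6$, the Rayleigh quotient shows that a balanced partition $(Y,Z)$ is crossed by at least

$$\frac16\cdot\frac{|Y||Z|}{\nu}\ \ge\ \frac{\nu}{27}\quad\text{edges.}\tag{1}$$

## 3 Marginalizing SPQNs

Let $\lambda_{ib}$ be the value fed to the leaf $\mathbb I[x_i=b]$. Observing $X_i$ sets $(\lambda_{i0},\lambda_{i1})$ to $(1,0)$ or $(0,1)$, and omitting it sets the pair to $(1,1)$. We call such inputs *hard evidence*. In *soft evidence*, each pair is an arbitrary nonzero vector with non-negative entries. The denominators of a tractable SPQN remain positive on all soft evidence (lemma 3 in app. A).

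**Definition 2.** A tractable SPQN realizing a distribution $p$ is *marginalizing* if

$$\Psi(\lambda)=\sum_{x\in\{0,1\}^N}p(x)\prod_{i=1}^N\lambda_{i,x_i}\tag{2}$$

for all hard evidence. It is *strongly marginalizing* if eq. 2 holds for all soft evidence.

The first property is the consistency that Sharir and Shashua proposed to obtain by training. The second is needed for noisy observations. It also allows the leaves to be replaced by arbitrary densities, since integrals then pass through eq. 2 to the leaves.

Every D&C SPN is strongly marginalizing. For circuits without quotients, this property is the *strong validity* that Martens and Medabalimi proved equivalent to D&C.

### 3.1 Gaussian Elimination by Conditional Mixing

The *determinantal point process* (DPP) with kernel $K\in\mathbb R^{N\times N}$ is the distribution satisfying $P(X_i=1\text{ for all }i\in S)=\det K_S$ for every $S\subseteq[N]$. We do not require $K$ to be symmetric.

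**Definition 3.** Let $J=2K-I$. The kernel $K$ is *walk-summable* if the matrix $(|J_{jk}|)$ has spectral radius less than one.

This includes every kernel with $\sum_{k\ne j}|K_{jk}|<\min(K_{jj},1-K_{jj})$ for all $j$, because the rows of $(|J_{jk}|)$ then sum to less than one.

**Theorem 1.** *For every walk-summable $K$, the DPP with kernel $K$ is realized exactly by a strongly marginalizing SPQN that is composed of CMO nodes and has $O(N^3)$ nodes and edges.*

*Proof Sketch.* Set

$$\mu_i=\frac{\lambda_{i0}+\lambda_{i1}}2,\qquad \sigma_i=\frac{\lambda_{i1}-\lambda_{i0}}{\lambda_{i0}+\lambda_{i1}},\qquad \Sigma=\mathrm{diag}(\sigma).$$

The required output is $\det(I+J\Sigma)\prod_i\mu_i$. We store a number $t\in[-1,1]$ from column $k$ as the bias of a conditional distribution of $X_k$, i.e. as a node with output $\mu_k(1+\sigma_kt)$.

If $A_\pm$ have biases $u\pm u'$ and $B_\pm$ have biases $t\mp t'$, then the node of type (c) has bias

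$$t-\frac{\sigma_r\,u'\,t'}{1+\sigma_ru}.$$

This is one update of Gaussian elimination, including its subtraction. A second elimination, performed once on a matrix that dominates $J$, supplies scalings that make all weights positive. The root multiplies the pivots, and all denominators cancel. See app. A.1. ∎

The resulting network is far from decomposable: the $k$-th child of its root has scope $[k]$. It orders the variables as an autoregressive model does, yet it marginalizes every subset of them in one pass.

## 4 Analysis of Expressive Efficiency

We first show that theorem 1 reaches well beyond SPNs. For $N=6\cdot2^\ell$, let $\Gamma$ be the adjacency matrix of $G_N$, and let $p_N$ be the DPP with kernel $K=\frac12I+\frac18\Gamma$. Then $J=\Gamma/4$ has spectral radius $3/4$, so $K$ is walk-summable.

**Theorem 2.** *The distribution $p_N$ has a strongly marginalizing SPQN of size $O(N^3)$ composed of CMO nodes. If $q$ is realized by a D&C SPN of size $s$, then the total variation distance satisfies*

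$$d_{\mathrm{TV}}(p_N,q)\ \ge\ 1-s\,e^{-N/10^6}.$$

*Proof Sketch.* Every balanced partition is crossed by an induced matching of linear size. Under $p_N$, the matched pairs are independent of each other, while the two variables within a pair are correlated. Each term of lemma 1 therefore has exponentially small overlap with $p_N$. See app. A.2. ∎

Every distribution has a D&C SPN of size $O(2^N)$, so only the constant in the exponent can be improved.

We now turn to the limits of marginalizing networks. For $\omega\in\mathbb R^N$, let $p_\omega$ be $p$ conditioned on the event that $\langle\omega,x\rangle$ attains its maximum over the support of $p$.

**Theorem 3.** *Suppose $p$ has a strongly marginalizing SPQN of size $s$, and no coordinate of $\omega$ is zero. Then $p_\omega$ has a D&C SPN of size $O(s^2)$. In particular, if all points in the support of $p$ have the same number of ones, then $p$ itself has a D&C SPN of size $O(s^2)$.*

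*Proof Sketch.* Let the soft evidence approach the complete assignment given by the signs of $\omega$, at rates given by its magnitudes. Every denominator tends to a positive constant, so the leading terms of the nodes are computed without division. By eq. 2, the leading term at the root describes $p_\omega$. See app. A.3. ∎

Thus, for strongly marginalizing networks, quotients give at most a polynomial saving on spanning trees, perfect matchings or one-hot encoded data. Triangle-free graphs do not have a fixed number of edges, but a suitable $\omega$ handles them too.

**Theorem 4.** *Let $p$ be any distribution whose support is the set of triangle-free graphs on $M$ vertices, with one variable per possible edge. The smallest strongly marginalizing SPQN realizing $p$ has size $2^{\Theta(M^2)}$.*

*Proof Sketch.* We choose nonzero edge weights so that the heaviest triangle-free graphs correspond to the independent sets of an expander on $\Theta(M^2)$ vertices. Theorem 3 gives an SPN with that support, and each term of lemma 1 covers an exponentially small fraction of it. See app. A.4. ∎

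Sharir and Shashua realize one such $p$ in size $O(M^4)$. Their construction therefore cannot be made strongly marginalizing in subexponential size, even by changing its structure or the probabilities it gives to triangle-free graphs.

Finally, even the weaker property of def. 2 can be exponentially expensive.

**Theorem 5.** *There are distributions on $N$ variables, for infinitely many $N$, whose marginals are computable in polynomial time and which have tractable SPQNs of size $O(N)$, but for which every marginalizing SPQN has size $2^{N^{\Omega(1)}}$.*

*Proof Sketch.* A marginalizing SPQN yields a monotone Boolean circuit that decides whether evidence has positive probability. For a distribution defined by parity checks, this amounts to deciding whether a linear system is solvable, which is hard for monotone circuits. See app. A.5. ∎

## 5 Discussion and Related Works

Our results show that the necessity of D&C depends on the absence of division. They also show that training an SPQN for consistency has a real target, since consistent networks can be exponentially smaller than SPNs. For some distributions, however, no small network is both exact and consistent. The later Probabilistic Neural Circuits (Zuidberg Dos Martires, 2024), which build on CMO networks, guarantee only ordered marginals.

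The closest precedent for theorem 1 is due to Fomin et al. (2016), who compute the spanning-tree polynomial efficiently with sums, products and quotients. Their circuits are not tractable SPQNs, and this cannot be repaired. Theorem 3, together with the $2^{\Omega(M)}$ SPN bound of Martens and Medabalimi, shows that uniform spanning trees need strongly marginalizing SPQNs of size $2^{\Omega(M)}$.

Other models exceed SPNs by using negative weights. Zhang et al. (2020) studied the obstacles to representing DPPs by probabilistic circuits, and Zhang et al. (2021) represented all DPPs by signed generating circuits. Squared circuits (Loconte et al., 2024) also rely on signed weights. Theorem 1 covers fewer kernels than generating circuits do, but its weights are positive and each of its nodes is a conditional distribution.

Several ingredients of our proofs are borrowed:

- Walk-summability comes from Gaussian graphical models (Malioutov et al., 2006), and comparison with a dominating matrix goes back to Ostrowski (1937).
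- Carrying a signed quantity as a perturbation of a positive one appears in Hrubeš (2020).
- Passing to leading terms extends the lower-envelope argument of Jerrum and Snir (1982).
- Ďuriš et al. (2004) found strongly exponential lower bounds for subfunctions of triangle-freeness, and Bova et al. (2014) used expanders against decomposable circuits. The counting in theorem 4 follows these ideas. What is new there is that the bound holds with quotient nodes.
- The link between consistency checking and monotone circuits is due to Bessiere et al. (2009). The distribution in theorem 5 is a variant of one that Broadrick et al. (2025) used to separate hard from soft evidence, assuming $\mathrm{FP}\ne\#\mathrm P$.

Two questions remain open:

1. **All positive kernels.** Does theorem 1 extend to every symmetric $K$ with eigenvalues in $(0,1)$?
2. **Vanishing denominators.** Theorems 3–5 concern exact realization. Theorems 3 and 4 also hold for limits of networks whose denominators stay bounded away from zero (app. A.3). We do not know whether they hold for arbitrary limits.

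## A Deferred Proofs

The *Boolean shadow* of an SPQN is the monotone circuit obtained by replacing each sum by OR, each product by AND, and each quotient by a wire from its numerator.

**Lemma 3.** *On any soft evidence $\lambda$, all denominators of a tractable SPQN are positive. Moreover, $\Psi_v(\lambda)>0$ if and only if node $v$ of the shadow outputs 1 on the bits $[\lambda_{ib}>0]$.*

*Proof.* We use induction from the leaves, for all $\lambda$ at once. Leaves, sums and products are immediate. At a quotient $v$, choose $x\in\{0,1\}^N$ with $\lambda_{i,x_i}>0$ for every $i$. The denominator is positive at $x$, so its shadow outputs 1 on $x$, and by monotonicity also on $\lambda$. Hence $\Psi_{\mathrm{de}(v)}(\lambda)>0$, and $v$ is positive exactly when its numerator is. ∎

### A.1 Proof of Theorem 1

**The target.** Let $\Lambda_b=\mathrm{diag}(\lambda_{1b},\dots,\lambda_{Nb})$. Since $\lambda_{i1}=\mu_i(1+\sigma_i)$ and $\lambda_{i0}=\mu_i(1-\sigma_i)$,

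$$F(\lambda):=\det\big((I-K)\Lambda_0+K\Lambda_1\big)=\det(I+J\Sigma)\prod_i\mu_i.\tag{3}$$

It suffices to build a network of CMO nodes whose output is $F$ on all soft evidence. Indeed, column $i$ of the first matrix is linear in $(\lambda_{i0},\lambda_{i1})$, so $F$ satisfies eq. 2 with $p$ given by its values on complete assignments. If we observe $X_i=1$ for $i\in S$ and omit the other variables, the columns in $S$ become those of $K$ and the others become those of $I$. The output is then $\det K_S$, so $p$ is the DPP.

**Two eliminations.** Put $J^{(0)}=J$, and for $j,k>r\ge1$ let

$$J^{(r)}_{jk}=J^{(r-1)}_{jk}-\frac{\sigma_r\,J^{(r-1)}_{jr}J^{(r-1)}_{rk}}{1+\sigma_rJ^{(r-1)}_{rr}}.\tag{4}$$

After $r$ steps of Gaussian elimination on $I+J\Sigma$, the remaining entries are $\delta_{jk}+J^{(r)}_{jk}\sigma_k$. We will see below that the denominators in eq. 4 are positive. Hence

$$\det(I+J\Sigma)=\prod_{k=1}^N\big(1+\sigma_kJ^{(k-1)}_{kk}\big).\tag{5}$$

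By continuity of the spectral radius, there is a matrix $W$ with spectral radius less than one and $W_{jk}>|J_{jk}|$ for all $j,k$. Put $W^{(0)}=W$ and

$$W^{(r)}_{jk}=W^{(r-1)}_{jk}+\frac{W^{(r-1)}_{jr}W^{(r-1)}_{rk}}{1-W^{(r-1)}_{rr}}.\tag{6}$$

This is Gaussian elimination on $I-W$, and it does not depend on the evidence.

Since $W$ is non-negative, each principal submatrix $W'$ also has spectral radius less than one. So $\det(I-\theta W')$ has no zero for $\theta\in[0,1]$, and $\det(I-W')>0$. The pivots $1-W^{(r-1)}_{rr}$ are ratios of such determinants, and are therefore positive. It follows that

$$W^{(r)}_{jk}>0\qquad\text{and}\qquad 0<W^{(r-1)}_{rr}<1.$$

Write $t^{(r)}_{jk}=J^{(r)}_{jk}/W^{(r)}_{jk}$.

**Claim 1.** *For all $j,k>r\ge0$ and each sign $\alpha$, there is a CMO node $v^{r,\alpha}_{jk}$ with effective scope $\{k\}$, conditioning scope $[r]$, and output $\mu_k(1+\alpha\sigma_kt^{(r)}_{jk})$. Each such node adds $O(1)$ nodes and edges to those of level $r-1$.*

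*Proof.* For $r=0$, the number $t=\alpha t^{(0)}_{jk}$ is a constant in $(-1,1)$. Thus

$$\mu_k(1+\sigma_kt)=\tfrac{1+t}2\lambda_{k1}+\tfrac{1-t}2\lambda_{k0}$$

is a node of type (a).

For $r\ge1$, we omit the superscript $r-1$. Let $a=W_{rr}$ and $b=W_{jk}/W^{(r)}_{jk}$. Both lie in $(0,1)$, and eq. 6 gives

$$(1-a)(1-b)=W_{jr}W_{rk}/W^{(r)}_{jk}.\tag{7}$$

For each sign $\eta$, form the sums

$$A_\eta=a\,v^{+}_{rr}+(1-a)\,v^{\eta}_{jr},\qquad B_\eta=b\,v^{\alpha}_{jk}+(1-b)\,v^{-\alpha\eta}_{rk}.$$

These are nodes of type (b). Their effective scopes are $\{r\}$ and $\{k\}$ respectively, and both have conditioning scope $[r-1]$. Their outputs are

$$A_\eta=\mu_r\big(1+\sigma_rJ_{rr}+\eta(1-a)\sigma_rt_{jr}\big),$$

$$B_\eta=\mu_k\big(1+\alpha\sigma_k\,[\,b\,t_{jk}-\eta(1-b)t_{rk}\,]\big).$$

Let $v^{r,\alpha}_{jk}$ be the node of type (c) with these children. Its effective scope is $\{k\}$ and its conditioning scope is $[r]$. Its denominator equals $\mu_r(1+\sigma_rJ_{rr})$ and is positive by lemma 3, which justifies step $r$ of eq. 4. Its output is $\mu_k(1+\alpha\sigma_k\tau)$, where

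$$\tau=b\,t_{jk}-(1-b)\,t_{rk}\,\frac{A_+-A_-}{A_++A_-}
=b\,t_{jk}-\frac{\sigma_r(1-a)(1-b)\,t_{jr}t_{rk}}{1+\sigma_rJ_{rr}}.$$

We have $b\,t_{jk}=J_{jk}/W^{(r)}_{jk}$. By eq. 7, we also have $(1-a)(1-b)t_{jr}t_{rk}=J_{jr}J_{rk}/W^{(r)}_{jk}$. So eq. 4 gives $\tau=t^{(r)}_{jk}$. ∎

**The root.** The function $\mu_k$ is itself a node of type (a). With $a_k=W^{(k-1)}_{kk}\in(0,1)$, define

$$u_k=a_k\,v^{k-1,+}_{kk}+(1-a_k)\,\mu_k=\mu_k\big(1+\sigma_kJ^{(k-1)}_{kk}\big).$$

This node has effective scope $\{k\}$ and conditioning scope $[k-1]$, so $\prod_ku_k$ is a CMO node. By eqs. 3 and 5, its output is $F$. There are $O(N^3)$ choices of $(r,j,k,\alpha)$, which gives the size bound. ∎

### A.2 Proof of Theorem 2

The upper bound is theorem 1. For the lower bound, we first show that every balanced partition $(Y,Z)$ and all distributions $g$ on $x_Y$ and $h$ on $x_Z$ satisfy

$$\sum_x\sqrt{p_N(x)\,g(x_Y)\,h(x_Z)}\ \le\ e^{-N/10^6}.\tag{8}$$

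By eq. 1, at least $N/27$ edges cross the partition. Repeatedly select a remaining crossing edge $uv$, and discard all edges that touch $u$, $v$ or one of their neighbors. Each round removes at most 13 edges. We obtain an induced matching of $m\ge N/351$ crossing edges. Let $U$ be its vertex set.

To find the marginal of $p_N$ on $U$, use eq. 3 with $\mu_i=1$ and $\sigma_i=0$ outside $U$, and with $\mu_i=\frac12$ and $\sigma_i=2x_i-1$ inside $U$. The matching is induced, so $J_U$ is block diagonal. Hence

$$p_N(x_U)=\prod_{uv\text{ matched}}\frac14\Big(1-\frac{\sigma_u\sigma_v}{16}\Big).$$

View $\sqrt{p_N(x_U)}$ as a matrix with rows indexed by $x_{U\cap Y}$ and columns indexed by $x_{U\cap Z}$. It equals $R^{\otimes m}$, where

$$R=\frac18\begin{pmatrix}\sqrt{15}&\sqrt{17}\\ \sqrt{17}&\sqrt{15}\end{pmatrix},\qquad
\|R\|_2^2=\frac{1+\sqrt{1-1/256}}2\le1-\frac1{1024}.$$

Let $g'$ and $h'$ be the marginals of $g$ and $h$ on $U\cap Y$ and $U\cap Z$. Applying Cauchy–Schwarz to the sum over the variables outside $U$ bounds the left side of eq. 8 by $\langle\sqrt{g'},R^{\otimes m}\sqrt{h'}\rangle$. Both $\sqrt{g'}$ and $\sqrt{h'}$ are unit vectors, so this is at most $\|R\|_2^m\le e^{-m/2048}$. Since $351\cdot2048<10^6$, eq. 8 follows.

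Now normalize the nonzero terms of lemma 1. This writes $q=\sum_tw_tq_t$ as a mixture of at most $s^2$ distributions, each of which factorizes across a balanced partition. Then

$$1-d_{\mathrm{TV}}(p_N,q)=\sum_x\min(p_N,q)\le\sum_t\sum_x\min(p_N,w_tq_t)\le\sum_t\sqrt{w_t}\sum_x\sqrt{p_Nq_t}.$$

The theorem follows from eq. 8 and $\sum_t\sqrt{w_t}\le s$. ∎

### A.3 Proof of Theorem 3

By exchanging the two values of $X_i$ whenever $\omega_i<0$, we may assume that every $\omega_i$ is positive. For $z\in(0,\infty)^N$ and $\epsilon>0$, use the evidence

$$\lambda_{i1}=1,\qquad\lambda_{i0}=\epsilon^{\omega_i}z_i.$$

**Leading terms.** We assign to each node a number $d_v$ and a nonzero polynomial $f_v(z)$ with non-negative coefficients, such that $\epsilon^{-d_v}\Psi_v\to f_v(z)$ for every $z$ as $\epsilon\to0$.

- At the leaves $\mathbb I[x_i=1]$ and $\mathbb I[x_i=0]$, take $(d_v,f_v)=(0,1)$ and $(\omega_i,z_i)$ respectively.
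- At a product, add the numbers $d_c$ of the children and multiply their polynomials.
- At a sum, take $d_v=\min_cd_c$ and $f_v=\sum_{c:\,d_c=d_v}w_cf_c$.
- At a quotient, note that the evidence tends to the complete assignment $\mathbf 1=(1,\dots,1)$, where no denominator vanishes. By continuity, $\Psi_{\mathrm{de}(v)}$ tends to $c_v=\Psi_{\mathrm{de}(v)}(\mathbf 1)>0$, which does not depend on $z$. Take $d_v=d_{\mathrm{nu}(v)}$ and $f_v=f_{\mathrm{nu}(v)}/c_v$.

These rules define a circuit of at most $s$ nodes with positive weights and no quotients. Discard the nodes that do not feed into its root.

By eq. 2, the original root computes $\sum_xp(x)\,\epsilon^{\langle\omega,\mathbf 1-x\rangle}\prod_{i:x_i=0}z_i$. Comparing leading terms gives

$$f_{\mathrm{root}}(z)\ \propto\ \sum_xp_\omega(x)\prod_{i:x_i=0}z_i.$$

**Decomposability.** Suppose some remaining $f_v$ had a monomial divisible by $z_i^2$. All the polynomials are nonzero and nothing cancels, so every ancestor of $v$ would have such a monomial too. This is impossible because $f_{\mathrm{root}}$ is multilinear.

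Let $V(v)$ be the set of indices $i$ for which $z_i$ occurs in $f_v$. We conclude that every $f_v$ is multilinear, and that the children $c$ of each product have disjoint sets $V(c)$.

**Completeness.** Define $g_v$ from $f_v$ by replacing each monomial $\prod_{i\in S}z_i$ with

$$\prod_{i\in S}\mathbb I[x_i=0]\prod_{i\in V(v)\setminus S}\mathbb I[x_i=1].$$

At a product, $g_v=\prod_cg_c$. At a sum, $g_v=\sum_cw_c\,g_c\prod_{i\in V(v)\setminus V(c)}\mathbb I[x_i=1]$. Nodes with empty $V(v)$ are constants, which we absorb into weights. Finally, multiply $g_{\mathrm{root}}$ by $\mathbb I[x_i=1]$ for every $i\notin V(\mathrm{root})$.

This adds $O(1)$ nodes per edge. The result is a D&C SPN of size $O(s^2)$ whose output is proportional to $p_\omega$. Its weights can be normalized without increasing its size (Peharz et al., 2015). The last assertion of the theorem is the case $\omega=\mathbf 1$. ∎

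**Limits of networks.** The proof used only eq. 2 on strictly positive evidence, and the positivity of denominators on complete assignments. Suppose $p$ is a limit of strongly marginalizing SPQNs of size at most $s$, whose denominators on complete assignments are all at least a common $\delta>0$. Pass to a subsequence with a fixed graph and convergent weights, and delete the edges whose weights tend to zero. By induction from the leaves, the outputs of all nodes converge to those of the limiting circuit, both on strictly positive evidence and on complete assignments. The limiting circuit therefore has the two properties used above, and the conclusion still holds.

### A.4 Proof of Theorem 4

The upper bound holds because every distribution on $\binom M2$ variables has a D&C SPN of size $2^{O(M^2)}$.

For the lower bound, let $M\ge24$ and choose $n=6\cdot2^\ell$ with $M/8<n\le M/4$. Let $G=G_n$ have vertex set $V$ and a proper coloring $c:V\to\{1,2\}$. Let $H$ be the Cartesian product of $G$ with itself: two *cells* of $V\times V$ are adjacent if they agree in one coordinate and are adjacent in $G$ in the other. The graph $H$ is 6-regular. Its Laplacian eigenvalues are the pairwise sums of those of $G$, so its spectral gap exceeds $1/6$.

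**Choosing the weights.** Name $4n$ of the $M$ vertices $a_u,a_u^1,a_u^2,b_u$ for $u\in V$. Classify the possible edges as follows:

- The *frame* edges are $a_ua_v$ and $b_ub_v$ for $uv\in E(G)$, together with $a_ua_u^1$ and $a_ua_u^2$ for $u\in V$.
- Each cell $(u,v)$ has a *main* edge $a_ub_v$ and a *spare* edge $a_u^{c(v)}b_v$.
- All other edges are *forbidden*.

The frame is bipartite, and none of its edges joins an $a$-vertex to a $b$-vertex. A triangle without forbidden edges therefore has exactly one frame edge. There are three cases.

1. If that edge is $a_ua_{u'}$, the other two are the main edges of $(u,v)$ and $(u',v)$ for some $v$.
2. If it is $a_ua_u^i$, the other two are the main and spare edges of one cell.
3. If it is $b_vb_{v'}$, the other two are the main edges of $(u,v)$ and $(u,v')$ for some $u$. They cannot be spare edges, because $c(v)\ne c(v')$.

Consider a graph that contains the frame and has no forbidden edges. It is triangle-free exactly when its main edges form an independent set of $H$ and no cell has both of its edges.

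Let $L=2n^2+1$. Give weight $L$ to frame edges, $-L$ to forbidden edges, and $1$ to main and spare edges. A graph that omits a frame edge or contains a forbidden edge weighs less than the frame alone. On the other hand, the frame together with all spare edges is triangle-free.

So the heaviest triangle-free graphs consist of the frame and exactly one edge from each cell, where the main edges form an arbitrary independent set of $H$.

Suppose $p$ has a strongly marginalizing SPQN of size $s$. Apply theorem 3 with these weights, and marginalize out every variable other than the main edges by setting its leaves to 1. We obtain a D&C SPN of size $O(s^2)$ whose support is the family $\mathcal I$ of independent sets of $H$.

**Counting.** By lemma 1, $\mathcal I$ is the union of the supports of $O(s^4)$ nonzero terms $g(x_Y)h(x_Z)$. Fix one term, and let $D$ be the set of cells that equal 0 throughout its support.

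Every edge of $H$ crossing $(Y,Z)$ has an endpoint in $D$. Otherwise, we could combine a point of the support of $g$ with a point of the support of $h$ so that both endpoints equal 1. By eq. 1 and 6-regularity, $|D|\ge n^2/162$.

Now take any graph of maximum degree at most 6, and any vertex $y$. Adding $y$ and removing its neighbors maps the independent sets that avoid $y$ to those that contain it. This map is at most 64-to-one, so at most a $64/65$ fraction of the independent sets avoid $y$.

Deleting the vertices of $D$ one at a time shows that the term covers at most a $(64/65)^{|D|}$ fraction of $\mathcal I$. The number of terms is thus at least $(65/64)^{n^2/162}$, which gives $s\ge2^{\Omega(M^2)}$. ∎

### A.5 Proof of Theorem 5

Let $\mathcal E$ be the set of the $2n^3$ equations $x_i\oplus x_j\oplus x_k=b$ over $n$ Boolean variables. We use the following result.

**Lemma 4** (Göös et al., 2019). *Any monotone Boolean circuit that receives the indicator vector of a set $T\subseteq\mathcal E$, and outputs 1 exactly when $T$ is unsatisfiable, has size $2^{n^{\Omega(1)}}$.*

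Let $X_1,\dots,X_n$ be independent uniform bits. For each $e\in\mathcal E$, let $Y_e$ be the left side of $e$ evaluated at $X$, and let $b_e$ be its right side. Let $p$ be the joint distribution of $(X,Y)$, which has $N=n+2n^3$ variables. It is uniform on a linear subspace, so its marginals are computable by Gaussian elimination over $\mathbb F_2$.

Each $Y_e$ depends on at most three of the $X_i$. Its conditional distribution is therefore a quotient of two D&C SPNs of constant size, with the uniform distribution on those $X_i$ as denominator. Multiplying these quotients by the uniform distribution on $X$ gives a tractable SPQN of size $O(N)$.

Now suppose $p$ has a marginalizing SPQN of size $s$. Given $T$, observe $Y_e=b_e$ for every $e\in T$ and omit all other variables. The leaf $\mathbb I[y_e=1-b_e]$ then equals the negation of $[e\in T]$, and all other leaves equal 1. By eq. 2, the output is positive exactly when $T$ is satisfiable.

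By lemma 3, the Boolean shadow decides satisfiability from the negated bits. De Morgan's laws turn it into a monotone circuit that decides unsatisfiability from the bits $[e\in T]$, with $O(s^2)$ gates of fan-in two. Lemma 4 gives $s\ge2^{N^{\Omega(1)}}$. ∎
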